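# The Optimal Comparator When the Prior Is Chosen from the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayesian bound relates the training and population loss through a comparator function. For a fixed prior, the best comparator is governed by the Cramér function of the loss. We determine the best comparator when the prior may be picked from an arbitrary family after the data are seen. The price of this choice is the logarithm of the family's Shtarkov sum on $m\ge n$ points, where $n$ is the training set size. For every tail assumption on a nonnegative loss with bounded mean, the optimal comparator is the convex envelope of a Cramér function smoothed in total variation. Our bound has a logarithmic remainder, and no valid bound, however it is proved, has a larger comparator. For bounded losses, the Shtarkov sum can be evaluated on the training set itself, and the optimal comparator is the convex envelope of $\min\{\mathrm{kl},\ln 2\}$. As a special case, we obtain the exact first-order tradeoff between training error, population error and Vapnik–Chervonenkis entropy.

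## 1 Introduction

A generalization bound turns a training loss and a measure of complexity into a guarantee on the population loss. The conversion is made by a *comparator*, a function of the two losses that the complexity is shown to dominate. A larger comparator extracts a better guarantee from the same information. We find the largest one for a complexity measure that includes both the KL divergence of PAC-Bayesian theory and the entropies of Vapnik and Chervonenkis (VC).

Let $\mathbf z=(z_1,\dots,z_n)\sim D^n$ be a training set and $\ell:\mathcal H\times\mathcal Z\to\mathbb L\subseteq[0,\infty)$ a loss. The training and population loss are

$$R_{\mathbf z}(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad R_D(h)=\mathbb E_{z\sim D}\,\ell(h,z).$$

We write $R_{\mathbf z}(Q)$ and $R_D(Q)$ for their averages under a posterior $Q$ on $\mathcal H$. Since we seek upper bounds on $R_D$, all comparators are one-sided. In particular,

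$$\mathrm{kl}(q,p)=\sup_{t\le0}\{tq-\ln(1-p+pe^t)\}$$

is the binary KL divergence for $q<p$, and zero otherwise.

**Theorem 1** (Langford and Seeger, 2001; Maurer, 2004). *Let $\mathbb L=[0,1]$ and $n\ge8$, and fix a prior $Q_0$. With probability at least $1-\delta$, every $Q$ satisfies*

$$n\,\mathrm{kl}\big(R_{\mathbf z}(Q),R_D(Q)\big)\le \mathrm{KL}(Q\|Q_0)+\ln\frac{2\sqrt n}{\delta}.\tag{1}$$

Foong et al. (2021) showed that the standard proof of (1) cannot produce a better comparator. Hellström and Guedj (2024) explained why. Under a constraint on the cumulant-generating function (CGF) of the loss, no comparator admitted by that proof beats the Cramér function, and $\mathrm{kl}$ is the Cramér function of the Bernoulli family. They left open the choice of comparator for exchangeable data-dependent priors and under moment constraints.

The need to fix the prior in advance is a serious restriction. It prevents (1) from covering, for example, a deterministic choice among a continuum of classifiers. Suppose instead that only a *family* $\Pi$ of priors is fixed, and that the learner picks a member after seeing $\mathbf z$. The members may be uncountably many and mutually singular. Following VC theory, we measure the family only through its behavior on a finite sample.

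**Definition 2 (Shtarkov Sum).** For $\mathbf z'\in\mathcal Z^m$, each $Q_0\in\Pi$ induces a law of the loss vector $(\ell(h,z'_j))_{j\le m}$. Let $N(\mathbf z')$ be the least total mass of a measure that is at least as large as each of these laws on every set. Let $\bar N_m=\mathbb E_{\mathbf z'\sim D^m}N(\mathbf z')$. For finite $\mathbb L$,

$$N(\mathbf z')=\sum_{\mathbf y\in\mathbb L^m}\ \sup_{Q_0\in\Pi}Q_0\big(h:\ell(h,z'_j)=y_j\text{ for all }j\big).\tag{2}$$

Thus $\ln N$ is the minimax coding regret of the family on the sample (Shtarkov, 1987). We have $1\le N\le|\Pi|$, so a single prior costs nothing. If the loss is binary and $\Pi$ consists of all point masses, $N$ counts the error patterns of $\mathcal H$. Then $\mathbb E\ln N$ is the VC entropy and $\ln\bar N_m$ is the annealed VC entropy.

**Overview and contributions.** We address two questions:

1. Does adding $\ln N$ to the KL term pay for choosing the prior from the data?
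2. If so, is the Cramér function still the right comparator?

The first answer is yes. The second is no in general, and we identify what replaces it. Section 2 proves a generic bound under arbitrary tail assumptions, including CGF and moment constraints, and shows that its comparator is optimal among all valid bounds. Section 3 treats bounded losses, for which the Shtarkov sum observed on the training set suffices. Section 4 gives applications, including the optimal comparators for both VC entropies, and Section 5 gives numerical values. Appendix A states the known results that we use. All proofs are in Appendix B.

**Related work.** Data-dependent priors are usually justified by data splitting (Ambroladze et al., 2006), differential privacy (Dziugaite and Roy, 2018), or exchangeability with a ghost sample (Catoni, 2007; Steinke and Zakynthinou, 2020). Grünwald and Mehta (2019) unified PAC-Bayesian and Shtarkov complexities in bounds on the excess risk. Their Shtarkov integral runs over all training sets and is defined through the true distribution, whereas (2) concerns loss vectors at given points. Casado et al. (2024) give Cramér-type bounds for a fixed prior.

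Vapnik and Chervonenkis (1971) count patterns on $2n$ points. Devroye (1982) recovered Hoeffding's exponent by using $n^2$ points, and Catoni (2004) and Leboeuf et al. (2021) optimized the size of the ghost sample. Recent refinements include Iosevich et al. (2026) and Portier (2026). Boucheron et al. (2000) proved that the observed VC entropy concentrates. These works do not determine the optimal comparator.

Our proof replaces symmetrization by an interpolation that moves one point at a time, in the spirit of the interpolation method for spin glasses (Guerra and Toninelli, 2002; Franz and Leone, 2003). It also uses the clipping idea from robust testing (Huber, 1965).

## 2 A Generic Bound and the Optimal Comparator

All spaces are standard Borel and $\Pi$ is Borel-parametrized, so suprema over $\Pi$ are universally measurable. If $N$ is not measurable, $\bar N_m$ denotes an outer expectation.

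### 2.1 Tail Classes and the Smoothed Cramér Function

A *tail class* is any set $\mathcal C$ of distributions on $\mathbb L$ whose means form an interval $[0,B]$ with $B<\infty$. In particular, it contains the point mass at zero. The loss is *of class* $\mathcal C$ if the law of $\ell(h,z)$ under $z\sim D$ lies in $\mathcal C$ for every $h$. No convexity of $\mathcal C$ is assumed. Bounded losses, losses with a bounded second moment, and sub-Poissonian losses with mean at most $B$ are examples.

For a distribution $\mu$ on $\mathbb L$, its CGF and lower-tail Cramér function are

$$\Psi_\mu(t)=\ln\mathbb E_{x\sim\mu}e^{tx},\qquad \Psi^*_\mu(q)=\sup_{t\le0}\{tq-\Psi_\mu(t)\}.$$

We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

**Definition 3 (Smoothed Cramér Function).** For $\kappa\ge1$, $q\ge0$ and $p\in[0,B]$, let

$$F_\kappa(q,p)=\inf_{\nu,\mu}\Big\{\Psi_\mu^*(q)+\kappa\ln\big(1+\mathrm{TV}(\mu,\nu)\big)\Big\},\tag{3}$$

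where $\nu\in\mathcal C$ has mean $p$ and $\mu$ is any distribution on $\mathbb L$. Let $\Delta_\kappa$ be the convex envelope of $F_\kappa$, that is, the supremum of its affine minorants. Set $\Delta_\kappa(q,p)=0$ if $p<0$ or $q=\infty$.

Formula (3) describes two ways to overfit. The choice of prior can change the loss distribution on the training points from $\nu$ to $\mu$. Allowing this multiplies the Shtarkov sum by $1+\mathrm{TV}(\mu,\nu)$ for each of the $m=\kappa n$ points. The posterior can then lower the training loss to $q$ at the usual price $n\Psi^*_\mu(q)$. Randomizing between such strategies gives the envelope. The next theorem says that no cheaper way exists.

### 2.2 A Generic PAC-Bayesian Bound

**Theorem 4.** *Let the loss be of class $\mathcal C$, and let $m\ge n$. With probability at least $1-\delta$, simultaneously for all $Q_0\in\Pi$ and all $Q$,*

$$n\,\Delta_{m/n}\Big(R_{\mathbf z}(Q)+\tfrac1n,\ R_D(Q)-\tfrac1n\Big)\le \mathrm{KL}(Q\|Q_0)+\ln\bar N_m+\ln\frac{8n^{3/2}(nB+1)^2}{\delta}.\tag{4}$$

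No extra data are drawn. The size $m$ enters only through $\bar N_m$, which may be replaced by any upper bound.

The proof uses a quantity that treats some points as in (2) and the others as training points. If the freedom to switch priors lowers the loss on a new training point, it must also enlarge the Shtarkov sum when that same point is used in the other role. Lemma 13 makes this precise.

### 2.3 The Optimal Comparator Function

**Theorem 5.** *Fix a tail class $\mathcal C$, $\kappa\ge1$, $0\le q<p\le B$ and $\eta>0$. Let $m=\lceil\kappa n\rceil$. There is a sequence of learning problems with loss of class $\mathcal C$, and families $\Pi$ with $\bar N_m\le2$, for which the following holds with probability tending to one. Some $Q_0\in\Pi$ and some $Q$ satisfy*

$$R_{\mathbf z}(Q)\le q+\eta,\qquad R_D(Q)\ge p-\eta,\qquad \mathrm{KL}(Q\|Q_0)\le n\big(\Delta_\kappa(q,p)+\eta\big).$$

Consider any lower semicontinuous $\Delta$ that is nonincreasing in $q$ and nondecreasing in $p$. Suppose that, for some fixed $\delta<1$, it satisfies (4) for all problems, even with $o(1)$ shifts and an $o(n)$ remainder. Letting $n\to\infty$ and then $\eta\to0$ in Theorem 5 gives $\Delta\le\Delta_\kappa$. Thus **$\Delta_\kappa$ is the pointwise largest valid comparator**. This conclusion does not depend on how a competing bound is proved.

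## 3 A Fully Empirical Bound for Bounded Losses

In this section, $\mathcal C$ consists of all distributions on $\mathbb L=[0,1]$ or on $\mathbb L=\{0,1\}$.

### 3.1 The Comparator in Explicit Form

**Proposition 6.** *For bounded losses,*

$$F_\kappa(q,p)=\min_{0\le a\le p}\big\{\mathrm{kl}(q,p-a)+\kappa\ln(1+a)\big\},\tag{5}$$

*and $F_\kappa(q,p)=\mathrm{kl}(q,p)$ whenever $p-q\le\kappa p(1-p)$. Moreover, $\Delta_1$ is the convex envelope of $\min\{\mathrm{kl},\ln2\}$. It satisfies $\Delta_1(0,p)=p\ln2$ and, for $0<q<p<1$,*

$$\Delta_1(q,p)=\mathrm{kl}(q,p)\iff \ln\frac{1-q}{1-p}+\frac{p-q}{p}\le\ln2.$$

Thus the Cramér function survives in a region near the diagonal, and it is invalid outside that region.

### 3.2 The Observed Shtarkov Sum

Rounding each loss to a random bit with the same mean gives the sum

$$N^\circ(\mathbf z)=\sum_{\mathbf y\in\{0,1\}^n}\ \sup_{Q_0\in\Pi}\ \mathbb E_{h\sim Q_0}\prod_{i=1}^n\ell(h,z_i)^{y_i}\big(1-\ell(h,z_i)\big)^{1-y_i}.\tag{6}$$

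It satisfies $1\le N^\circ\le\min\{N,2^n\}$, and it equals $N$ for binary losses.

**Theorem 7.** *Let $L=\ln(2(n+1)^2/\delta)$. With probability at least $1-\delta$, simultaneously for all $Q_0\in\Pi$ and all $Q$,*

$$n\,\Delta_1\Big(R_{\mathbf z}(Q)+\tfrac1n,\ R_D(Q)-\tfrac1n\Big)\le \mathrm{KL}(Q\|Q_0)+\ln N^\circ(\mathbf z)+\sqrt{nL}+L.\tag{7}$$

The right-hand side involves only the training set. One might hope to improve (7) by treating its two complexity terms separately instead of adding them. This is impossible at first order.

**Theorem 8.** *Fix $0\le q<p\le1$, $\eta>0$, and $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2\ge\Delta_1(q,p)$. There is a sequence of problems with binary loss for which the following holds with probability tending to one. We have $\ln N(\mathbf z)\le n(\beta_2+\eta)$, and some $Q_0\in\Pi$ and some point mass $Q$ satisfy*

$$R_{\mathbf z}(Q)\le q+\eta,\qquad R_D(Q)\ge p-\eta,\qquad \mathrm{KL}(Q\|Q_0)\le n\beta_1.$$

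*If $\beta_1=0$, the family $\Pi$ consists of all point masses.*

## 4 Applications

### 4.1 Deterministic Classifiers

**Corollary 9.** *Let the loss be binary, and let $N$ count the error patterns of $\mathcal H$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\sqrt{n\,\Delta_1\big(R_{\mathbf z}(h),R_D(h)\big)}\le\sqrt{\ln N(\mathbf z)}+2.2\sqrt{\ln\frac{n+1}{\delta}}.\tag{8}$$

*For every $m\ge n$ and $0\le q<p\le1$,*

$$\mathbb P\big(\exists h:R_{\mathbf z}(h)\le q,\ R_D(h)\ge p\big)\le e\sqrt n\,\bar N_m\,e^{-nF_{m/n}(q,p)}.\tag{9}$$

*Both comparators are pointwise optimal for deterministic classifiers, in the sense of Section 2.3.*

Hence the optimal comparator for the annealed entropy on $n$ points is $F_1$, and the one for the observed entropy is its convex envelope. At zero training error, these equal $\ln(1+p)$ and $p\ln2$. For example, every classifier that fits the training set has error at most $(1+o(1))\log_2N(\mathbf z)/n$ once $\ln N(\mathbf z)\gg\ln(n/\delta)$, and the constant $1$ cannot be reduced.

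### 4.2 Losses with a Finite Second Moment

**Corollary 10.** *Let $\mathcal C$ consist of the distributions on $[0,\infty)$ with second moment at most $v$, so that $B=\sqrt v$. For $0\le q<p\le B$,*

$$\frac{(p-q)^2}{2v}\le\Delta_1(q,p)\le\mathrm{kl}\Big(\frac{qp}{v},\frac{p^2}{v}\Big).$$

*Let $\Xi$ be the right-hand side of (4) with $m=n$. With probability at least $1-\delta$, all $Q_0\in\Pi$ and all $Q$ satisfy*

$$R_D(Q)\le R_{\mathbf z}(Q)+\sqrt{2v\,\Xi/n}+2/n.$$

The two bounds on $\Delta_1$ have ratio tending to one as $q\to p$ and then $p\to0$. The constant $2v$ is therefore optimal.

### 4.3 Sub-Poissonian Losses

**Corollary 11.** *Let $\mathcal C$ consist of the distributions $\nu$ on $[0,\infty)$ whose mean $r$ is at most $B$ and for which $\Psi_\nu(t)\le r(e^t-1)$ for all $t$. If $0<q<p\le B$ and $B(p-q)/p\le\ln\kappa$, then*

$$\Delta_\kappa(q,p)=p-q+q\ln(q/p).$$

In this region, the comparator of Hellström and Guedj (2024) remains optimal for a prior chosen from the data.

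### 4.4 Sub-Gamma Losses

The envelope in Definition 3 cannot be omitted, even for a fixed prior. The gamma family with shape $k$ has Cramér function $G(q,p)=k(q/p-1-\ln(q/p))$, which is not convex in $p$.

**Proposition 12.** *There is a sequence of problems with a single prior, in which every hypothesis has a gamma-distributed loss with shape $k$, for which the following holds with probability tending to one. Some $Q$ satisfies*

$$G\big(R_{\mathbf z}(Q),R_D(Q)\big)\ge1.40k,\qquad \mathrm{KL}(Q\|Q_0)\le1.24kn.$$

Consequently, the PAC-Bayesian sub-gamma bound in Section 4.2 of Hellström and Guedj (2024) does not hold as stated. Their generic theorem requires a convex comparator, and $G$ is not one.

## 5 Numerical Evaluation

The table compares comparators for deterministic classifiers. Larger values give tighter bounds. For patterns observed on $n$ points, Rademacher symmetrization and the finite-class maximal inequality give $(p-q)^2/2$. For patterns on $2n$ points, the double-sample argument gives the hypergeometric exponent $J=2H_b(\frac{q+p}2)-H_b(q)-H_b(p)$, where $H_b$ is the binary entropy in nats.

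| $(q,p)$ | $(p-q)^2/2$ | $\Delta_1$ (optimal, observed, $n$ points) | $J$ | $F_2$ (optimal, annealed, $2n$ points) |
|---|---|---|---|---|
| $(0,\ 0.1)$ | 0.0050 | 0.0693 | 0.0719 | 0.1054 |
| $(0.1,\ 0.2)$ | 0.0050 | 0.0367 | 0.0199 | 0.0367 |
| $(0.2,\ 0.3)$ | 0.0050 | 0.0257 | 0.0134 | 0.0257 |

## 6 Discussion and Outlook

A prior may be chosen from the data at the price of its family's coding regret on a sample. The optimal comparator is then obtained by smoothing the Cramér function in total variation and taking the convex envelope.

Our optimality statements are first order: they determine the comparator but not the remainder. In particular, the term $\sqrt{nL}$ in (7) is negligible only for complexities well above $\sqrt{n\ln n}$, and we do not know whether the smaller remainder in (8) extends to all families of priors. We also do not know the optimal comparator for the worst-case growth function outside the region where $F_\kappa=\mathrm{kl}$. Finally, Shtarkov sums can be hard to compute, so applications to specific models will need tractable upper bounds.

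## References

Ambroladze, A., Parrado-Hernández, E., and Shawe-Taylor, J. (2006). Tighter PAC-Bayes bounds. *NeurIPS*.

Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16.

Casado, I., Ortega, L. A., Pérez, A., and Masegosa, A. R. (2024). PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*.

Catoni, O. (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Dembo, A., and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.*, 12.

Dziugaite, G. K., and Roy, D. M. (2018). Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*.

Foong, A. Y. K., Bruinsma, W. P., Burt, D. R., and Turner, R. E. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*.

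Franz, S., and Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.*, 111.

Grünwald, P. D., and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*.

Guerra, F., and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, 230.

Hellström, F., and Guedj, B. (2024). Comparing comparators in generalization bounds. *AISTATS*. arXiv:2310.10534.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*, 36.

Iosevich, A., Vagharshakyan, A., and Wyman, E. (2026). A refinement of Vapnik–Chervonenkis' theorem. arXiv:2601.16411.

Langford, J., and Seeger, M. (2001). Bounds for averaging classifiers. Technical report, Carnegie Mellon University.

Leboeuf, J.-S., LeBlanc, F., and Marchand, M. (2021). Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062.

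Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8.

Steinke, T., and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.

Vapnik, V. N., and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.

## A Useful Facts

### A.1 Probability and Information Theory

**Donsker–Varadhan inequality.** For bounded measurable $f$, $\mathbb E_Qf\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^f$.

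**Maximal coupling.** There exist $X\sim\nu$ and $Y\sim\mu$ with $\mathbb P(X\ne Y)=\mathrm{TV}(\mu,\nu)$.

**Chebyshev's association inequality.** Two bounded nondecreasing functions of the same real random variable have nonnegative covariance.

**Cramér's theorem** (Dembo and Zeitouni, 1998, Cor. 2.2.19). If $\bar x$ is the mean of $n$ independent draws from $\mu$, then $n^{-1}\ln\mathbb P(\bar x\le q)\to-\Psi^*_\mu(q)$.

**Bounded differences** (McDiarmid, 1989). If replacing one point changes $Y(\mathbf z)$ by at most $d$, then for $s,x\ge0$,

$$\ln\mathbb Ee^{s(Y-\mathbb EY)}\le ns^2d^2/8,\qquad \mathbb P(Y\le\mathbb EY-x)\le e^{-2x^2/(nd^2)}.$$

**Concentration of the VC entropy** (Boucheron et al., 2000). If $N(\mathbf z)$ counts the binary patterns of a class and $Y=\log_2N(\mathbf z)$, then for $s\ge0$ and $x>0$,

$$\ln\mathbb Ee^{sY}\le(e^s-1)\mathbb EY,\qquad \mathbb P(Y\le\mathbb EY-x)\le e^{-x^2/(2\mathbb EY)}.$$

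### A.2 Convex Analysis

**Minimax theorem** (Sion, 1958). Let $f(x,y)$ be continuous on a product of two intervals, the first of which is compact. If $f$ is quasiconvex in $x$ and quasiconcave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

**Envelopes** (Rockafellar, 1970, Sec. 12). The epigraph of the convex envelope of a nonnegative function is the closed convex hull of the function's epigraph. A closed proper convex function equals its biconjugate.

We record two consequences. Taking $\mu=\nu$ in (3) gives $F_\kappa=0$ for $q\ge p$, and taking the point mass at zero gives $0\le F_\kappa\le\kappa\ln2$. The same holds for $\Delta_\kappa$. By convexity, $\Delta_\kappa$ is therefore nonincreasing in $q$ and nondecreasing in $p$.

Next, write affine functions as $A(q,p)=tq+\lambda p-c$. Every minorant of $F_\kappa$ has $t\le0$. If it is positive somewhere, then $t<0<\lambda$. By biconjugation, $\sup_{q\ge0}\{tq-\Psi^*_\mu(q)\}=\Psi_\mu(t)$ for $t\le0$. Hence, for $t\le0$, we have $A\le F_\kappa$ if and only if

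$$\mathbb E_{x\sim\mu}e^{tx}\le e^{c-\lambda p}\big(1+\mathrm{TV}(\mu,\nu)\big)^\kappa\quad\text{for all }\mu,\text{ all }p,\text{ and all }\nu\in\mathcal C\text{ with mean }p.\tag{10}$$

## B Proofs

### B.1 The Interpolation

Fix a measurable $u:\mathcal H\times\mathcal Z\to[0,1]$, numbers $\tau\in[0,1)$ and $r\in[0,1]$, and a measurable set $\mathcal H'$ on which $\mathbb E_{z\sim D}u(h,z)\ge r$. We assume that some prior gives $\mathcal H'$ positive mass, since otherwise the bounds derived below are trivial. Put $u_1=u$ and $u_0=1-u$. For independent points $z_1,\dots,z_i,z'_1,\dots,z'_j$ drawn from $D$, define

$$W_{\mathbf y}(h)=\prod_{k\le i}\big(1-\tau u(h,z_k)\big)\prod_{k\le j}u_{y_k}(h,z'_k),\qquad Z_{i,j}=\sum_{\mathbf y\in\{0,1\}^j}\sup_{Q_0\in\Pi}\int_{\mathcal H'}W_{\mathbf y}\,dQ_0.$$

Then $0<Z_{i,j}\le2^j$. If $u$ is a function of the loss, we also have $Z_{0,m}\le N(\mathbf z')$. To see this, bound each integral using the dominating measure of Definition 2 and sum over $\mathbf y$.

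**Lemma 13.** *Condition on the $i+j$ points above. There are functions $a,b\ge0$ of a new point $z\sim D$, with $a+b\le1$ and $\mathbb E_z[a+b]\ge r$, such that*

$$Z_{i,j+1}=(1+a)Z_{i,j}\ \text{ when }z'_{j+1}=z,\qquad Z_{i+1,j}\le(1-\tau b)Z_{i,j}\ \text{ when }z_{i+1}=z.$$

*Proof.* For $f:\mathcal H'\to[0,1]$, let

$$\mathcal E[f]=\frac1{Z_{i,j}}\sum_{\mathbf y}\sup_{Q_0\in\Pi}\int_{\mathcal H'}fW_{\mathbf y}\,dQ_0.$$

This functional is monotone, subadditive and positively homogeneous, and $\mathcal E[1]=1$. Put $U=\mathcal E[u(\cdot,z)]$ and $V=\mathcal E[1-u(\cdot,z)]$. Then $U,V\le1\le U+V$. Define $a=U+V-1$ and $b=1-V$, so that $a,b\ge0$ and $a+b=U\le1$.

Using $z$ as $z'_{j+1}$ multiplies $Z_{i,j}$ by $U+V=1+a$. Using it as $z_{i+1}$ multiplies $Z_{i,j}$ by

$$\mathcal E\big[(1-\tau)+\tau(1-u(\cdot,z))\big]\le1-\tau+\tau V=1-\tau b.$$

Finally, the expectation of a supremum is at least the supremum of the expectations. Hence $\mathbb E_zU\ge\mathcal E[\mathbb E_zu(\cdot,z)]\ge r$. ∎

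**Lemma 14.** *Let $\kappa=m/n\ge1$ and $\Gamma(a)=1-\tau(r-a)_+$. Then*

$$\mathbb EZ_{n,0}\le e\sqrt n\,\Big(\max_{0\le a\le1}\frac{\Gamma(a)}{(1+a)^\kappa}\Big)^n\,\mathbb EZ_{0,m}.$$

*Proof.* Let $a_0$ attain the maximum. For $a\in[0,1]$ and $\theta\in(0,1]$, concavity of $\Gamma$ and the choice of $a_0$ give

$$\Gamma(a_0)+\theta\big(\Gamma(a)-\Gamma(a_0)\big)\le\Gamma\big(a_0+\theta(a-a_0)\big)\le\Gamma(a_0)\Big(1+\theta\frac{a-a_0}{1+a_0}\Big)^\kappa.$$

Comparing derivatives at $\theta=0$ yields

$$\frac{\Gamma(a)}{\Gamma(a_0)}\le1-\kappa+\kappa\frac{1+a}{1+a_0}.\tag{11}$$

Now take $a,b$ from Lemma 13, and put $\bar a=\mathbb E[aZ_{i,j}]/\mathbb EZ_{i,j}$ and $\bar b=\mathbb E[bZ_{i,j}]/\mathbb EZ_{i,j}$. Since $\bar b\ge(r-\bar a)_+$,

$$\mathbb EZ_{i,j+1}=(1+\bar a)\,\mathbb EZ_{i,j},\qquad \mathbb EZ_{i+1,j}\le\Gamma(\bar a)\,\mathbb EZ_{i,j}.$$

Let $M_{i,j}=\Gamma(a_0)^{-i}(1+a_0)^{-j}\,\mathbb EZ_{i,j}$. Applying (11) at $\bar a$ and rearranging gives

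$$M_{i,j+1}\ge\kappa^{-1}M_{i+1,j}+(1-\kappa^{-1})M_{i,j}.$$

Both coefficients are nonnegative. Iterating $m$ times and keeping one term,

$$M_{0,m}\ge\binom mn\kappa^{-n}(1-\kappa^{-1})^{m-n}M_{n,0}=\frac{\sigma_n\sigma_{m-n}}{\sigma_m}M_{n,0},$$

where $\sigma_k=k^ke^{-k}/k!$. The sequence $\sigma_k$ is decreasing and $\sigma_n\ge1/(e\sqrt n)$. Hence $M_{n,0}\le e\sqrt n\,M_{0,m}$, which is the claim. ∎

### B.2 Proofs for Section 2

From here on, let

$$T(q,p)=\sup_{Q_0\in\Pi}Q_0\big(h:R_{\mathbf z}(h)\le q,\ R_D(h)\ge p\big).$$

**Proof of Theorem 4.** Put $\kappa=m/n$. We first prove that

$$\mathbb E\,T(q,p)\le e^2n^{3/2}\,\bar N_m\,e^{-n\Delta_\kappa(q,p)}.\tag{12}$$

It suffices to prove this with any affine minorant $A$ of $F_\kappa$ in place of $\Delta_\kappa$. Since $\bar N_m\ge1$, we may assume that $A(q,p)=tq+\lambda p-c>0$. Then $t<0<\lambda$, and $\rho=e^{c-\lambda p}<1$.

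*(i): Clipping.* Fix $h$ with $R_D(h)\ge p$, and let $g=e^{t\ell(h,z)}\in(0,1]$. For $w,a\in[0,1]$, define

$$\Lambda_h(w,a)=\mathbb E_z\max\{g,w\}+a(1-w).$$

Let $\mu_a$ be obtained from the law of $\ell(h,z)$ by moving its uppermost mass $a$ to zero. This changes the law by at most $a$ in total variation. If $w$ is an $a$-quantile of $g$, then $\mathbb E_{\mu_a}e^{tx}=\Lambda_h(w,a)$. By (10) and $\lambda>0$,

$$\min_{w}\Lambda_h(w,a)\le\rho(1+a)^\kappa\qquad\text{for every }a\in[0,1].$$

The function $\Lambda_h(w,a)-\rho(1+a)^\kappa$ is continuous, convex in $w$ and concave in $a$. By the minimax theorem, a single $w$ works for all $a$. Taking $a=0$ shows that $w\le\rho$. Round $w$ up to the first point $w_k=k\rho/n$ with $k\in\{1,\dots,n\}$. This increases $\Lambda_h$ by at most $\rho/n$, so

$$\Lambda_h(w_k,a)\le(1+1/n)\,\rho\,(1+a)^\kappa\qquad\text{for every }a\in[0,1].\tag{13}$$

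Let $\mathcal H_k$ be the set of hypotheses satisfying (13). These $n$ sets do not depend on the data, and they cover $\{h:R_D(h)\ge p\}$.

*(ii): Interpolating.* For a nonempty $\mathcal H_k$, set

$$\mathcal H'=\mathcal H_k,\qquad\tau=1-w_k\in(0,1),\qquad u=\frac{1-\max\{g,w_k\}}{\tau},\qquad r=\inf_{h\in\mathcal H_k}\mathbb E_zu(h,z).$$

Then $u\in[0,1]$ is a function of the loss, $1-\tau u\ge e^{t\ell}$, and $\Lambda_h(w_k,a)=1-\tau(\mathbb E_zu-a)$. By (13), the maximum in Lemma 14 is at most $(1+1/n)\rho$. Therefore

$$\mathbb E\sup_{Q_0\in\Pi}\int_{\mathcal H_k}e^{tnR_{\mathbf z}(h)}\,dQ_0\le e^2\sqrt n\,\rho^n\bar N_m.$$

Sum over $k$ and use $\mathbf 1\{R_{\mathbf z}\le q\}\le e^{tn(R_{\mathbf z}-q)}$. Since $\rho^ne^{-tnq}=e^{-nA(q,p)}$, this proves (12).

*(iii): Changing measure.* Let $q_h=\lceil nR_{\mathbf z}(h)\rceil/n$ and $p_h=\lfloor nR_D(h)\rfloor/n$. Since $\Delta_\kappa$ vanishes for $q\ge p$,

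$$\Upsilon:=\sup_{Q_0\in\Pi}\mathbb E_{h\sim Q_0}e^{n\Delta_\kappa(q_h,p_h)}\le1+\sum_{0\le j<k\le nB}e^{n\Delta_\kappa(j/n,k/n)}\,T(j/n,k/n).\tag{14}$$

The right-hand side has at most $(nB+1)^2$ terms. Monotonicity of $\Delta_\kappa$, Jensen's inequality and the Donsker–Varadhan inequality give, for all $Q_0\in\Pi$ and all $Q$,

$$n\Delta_\kappa\big(R_{\mathbf z}(Q)+\tfrac1n,R_D(Q)-\tfrac1n\big)\le n\,\mathbb E_{h\sim Q}\Delta_\kappa(q_h,p_h)\le\mathrm{KL}(Q\|Q_0)+\ln\Upsilon.\tag{15}$$

By (12) and (14), $\mathbb E\Upsilon\le8n^{3/2}(nB+1)^2\bar N_m$. Markov's inequality completes the proof. ∎

**Proof of Theorem 5.** By the description of the envelope in Appendix A.2, there are convex weights $\theta_i$, numbers $q_i$, distributions $\nu_i\in\mathcal C$ with means $p_i$, and distributions $\mu_i$, for $i=1,\dots,d$, with the following properties. Writing $a_i=\mathrm{TV}(\mu_i,\nu_i)$,

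$$\sum_i\theta_iq_i\le q+\eta,\qquad\sum_i\theta_ip_i\ge p-\eta,\qquad\sum_i\theta_i\big[\Psi^*_{\mu_i}(q_i)+\kappa\ln(1+a_i)\big]\le\Delta_\kappa(q,p)+\frac\eta3.$$

*(i): The problem.* Let $z=(z^{(0)},z^{(1)},\dots)$ have independent uniform coordinates on $[0,1]$. Realize a maximal coupling of $\nu_i$ and $\mu_i$ by functions $X_i,Y_i$ on $[0,1]$. Put $K_i=\lceil\exp(n\Psi^*_{\mu_i}(q_i)+n\eta/3)\rceil$. The hypotheses are $h_0$, with loss zero, and the triples $(i,k,S)$ with $1\le k\le K_i$ and $S\in\mathcal Z^n$. Their losses are

$$\ell\big((i,k,S),z\big)=\begin{cases}Y_i(z^{(k)})&\text{if $z$ is an entry of $S$},\\X_i(z^{(k)})&\text{otherwise.}\end{cases}$$

Since $D$ has no atoms, this loss has law exactly $\nu_i$. The loss is thus of class $\mathcal C$.

*(ii): The priors.* Let $w_i=(1+a_i)^{-m}/d$. For each $S$, the prior $Q_0^S$ gives mass $w_i/K_i$ to each $(i,k,S)$ and the remaining mass to $h_0$. Let $\Pi=\{Q_0^S:S\in\mathcal Z^n\}$.

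Fix $(i,k)$ and let $S$ vary. The loss at a point takes at most two values, and only one where $X_i$ and $Y_i$ agree. So the expected number of loss vectors on $\mathbf z'\sim D^m$ is at most $(1+a_i)^m$. Put mass $w_i/K_i$ on each of these vectors, for every $(i,k)$, and add mass one at the zero vector. This measure dominates all the induced laws, so

$$\bar N_m\le1+\sum_iw_i(1+a_i)^m=2.$$

*(iii): The posterior.* Choose $S=\mathbf z$. The training loss of $(i,k,\mathbf z)$ is a mean of $n$ independent draws from $\mu_i$, and these means are independent over $k$. By Cramér's theorem and the choice of $K_i$, with probability tending to one each $i$ has an index $k_i$ with training loss at most $q_i$. Let $Q$ give mass $\theta_i$ to $(i,k_i,\mathbf z)$. It has the required losses, and

$$\mathrm{KL}(Q\|Q_0^{\mathbf z})\le\sum_i\theta_i\ln\frac{K_i}{w_i}\le n\Big(\Delta_\kappa(q,p)+\frac{2\eta}3\Big)+O(1).\qquad∎$$

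### B.3 Proofs for Section 3

Throughout the bounded case, $\tau=1-e^t$. We use $e^{tx}\le1-\tau x$ for $x\in[0,1]$.

**Proof of Proposition 6.** If $\nu$ has mean $p$ and $\mathrm{TV}(\mu,\nu)=a$, then $\mu$ has mean at least $(p-a)_+$. Hence $\Psi^*_\mu(q)\ge\mathrm{kl}(q,(p-a)_+)$. Bernoulli distributions give equality for $a\le p$, and larger $a$ cannot help. This proves (5). It also shows that criterion (10) becomes

$$(1-\tau b)\,e^{\lambda(a+b)-c}\le(1+a)^\kappa\qquad\text{for all }a,b\ge0\text{ with }a+b\le1.\tag{16}$$

For $q<p<1$, put $\lambda=(p-q)/(p(1-p))$. If $q>0$, the maximizer in the definition of $\mathrm{kl}(q,p)$ satisfies $\tau/(1-\tau p)=\lambda$. Using it for $\mathrm{kl}(q,p-a)$ gives

$$\mathrm{kl}(q,p-a)\ge\mathrm{kl}(q,p)-\ln(1+\lambda a).$$

For $q=0$, this holds with equality. If $\lambda\le\kappa$, then $1+\lambda a\le(1+a)^\kappa$, so $a=0$ is optimal in (5).

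Now let $\kappa=1$. For fixed $p=a+b$, the ratio $(1+a)/(1-\tau(p-a))$ is monotone in $a$. Thus (16) needs checking only at $a=0$ and $a=p$, where it reads

$$\lambda p-c\le-\ln(1-\tau p)\quad\text{and}\quad\lambda p-c\le\ln(1+p)\qquad\text{for all }p\in[0,1].$$

The first condition says that $A\le\mathrm{kl}$, and it implies $c\ge0$. Given this, concavity reduces the second to $\lambda-c\le\ln2$, which says that $A\le\ln2$. So $F_1$ and $\min\{\mathrm{kl},\ln2\}$ have the same affine minorants.

The choice $\tau=\lambda=\ln2$ and $c=0$ satisfies both conditions, so $\Delta_1(0,p)\ge p\ln2$. Convexity gives the reverse inequality.

Finally, let $0<q<p<1$. The function $\mathrm{kl}$ is convex and differentiable at $(q,p)$, and $\Delta_1\le\mathrm{kl}$ has a supporting plane there. The two therefore agree at $(q,p)$ exactly when the tangent plane of $\mathrm{kl}$ stays below $\ln2$. This plane is largest at $(0,1)$, where it equals $\ln\frac{1-q}{1-p}+\frac{p-q}p$. ∎

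To pass from the expected to the observed Shtarkov sum, we need small moments.

**Lemma 15.** *For a loss in $[0,1]$ and every $s\in(0,1]$,*

$$\mathbb E\big[T(q,p)^s\big]\le\mathbb E\big[N^\circ(\mathbf z)^s\big]\,e^{-sn\Delta_1(q,p)}.$$

*Proof.* As before, it suffices to treat an affine minorant $A$ with $t<0<\lambda$. Apply Lemma 13 with $u=\ell$, $r=p$ and $\mathcal H'=\{h:R_D(h)\ge p\}$. We claim that, conditionally on the existing points,

$$\mathbb E_z(1+a)^s\ge e^{s(\lambda p-c)}\,\mathbb E_zf(b),\qquad\text{where }f(x)=(1-\tau x)^s.\tag{17}$$

Since $0\le b\le1-a$, continuity gives a constant $b_0\in[0,1]$ for which $b'=\min\{1-a,b_0\}$ has the same mean as $b$. By concavity of $f$,

$$f(b)-f(b')\le f'(b')(b-b')\le f'(b_0)(b-b').$$

The second inequality is an equality where $b'=b_0$. Elsewhere, $b\le b'<b_0$ and $f'(b')\ge f'(b_0)$. Taking expectations gives $\mathbb E_zf(b)\le\mathbb E_zf(b')$.

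Both $f(b')$ and $a+b'=\min\{1,a+b_0\}$ are nondecreasing functions of $a$. By (16), Chebyshev's association inequality and Jensen's inequality,

$$\mathbb E_z(1+a)^s\ge\mathbb E_z\big[f(b')e^{s(\lambda(a+b')-c)}\big]\ge\mathbb E_zf(b')\cdot e^{s(\lambda\mathbb E_z[a+b']-c)}.$$

Since $\mathbb E_z[a+b']\ge p$, this proves (17).

Multiplying (17) by $Z_{i,j}^s$ and averaging gives $\mathbb EZ_{i+1,j}^s\le e^{-s(\lambda p-c)}\,\mathbb EZ_{i,j+1}^s$. Apply this $n$ times, from $(n,0)$ to $(0,n)$. The lemma follows from $Z_{n,0}\ge e^{tnq}T(q,p)$ and $Z_{0,n}\le N^\circ(\mathbf z')$. ∎

**Proof of Theorem 7.** Raise (14), with $\kappa=B=1$, to a fixed power $s\in(0,1]$. Subadditivity of $x\mapsto x^s$ and Lemma 15 give $\mathbb E\Upsilon^s\le(n+1)^2\,\mathbb E[(N^\circ)^s]$. With probability at least $1-\delta/2$, therefore,

$$\ln\Upsilon\le s^{-1}\ln\mathbb E[(N^\circ)^s]+L/s.$$

By Lemma 13 with $\mathcal H'=\mathcal H$ and $r=0$, adding a point multiplies $N^\circ$ by a factor in $[1,2]$. Replacing a point thus changes $\ln N^\circ$ by at most $\ln2$. Put $H=\mathbb E\ln N^\circ$ and $v=n(\ln2)^2/8$. The bounded differences inequality, with $s=\min\{1,\sqrt{L/v}\}$, gives

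$$\ln\Upsilon\le H+sv+L/s\le H+2\sqrt{vL}+L.$$

It also gives $H\le\ln N^\circ(\mathbf z)+2\sqrt{vL}$ with probability at least $1-e^{-L}\ge1-\delta/2$. Since $4\sqrt v\le\sqrt n$, the result follows from (15). ∎

**Proof of Theorem 8.** By Proposition 6 and the convexity of $\mathrm{kl}$, there are $\theta\in[0,1]$ and $(q_0,p_0)$, with $\mathrm{kl}(q_0,p_0)<\infty$, such that

$$(1-\theta)q_0\le q+\eta,\qquad\theta+(1-\theta)p_0\ge p-\eta,\qquad\theta\ln2+(1-\theta)\,\mathrm{kl}(q_0,p_0)\le\Delta_1(q,p)+\frac\eta4.$$

Use the instance space from the proof of Theorem 5, and let $E=\{z:z^{(0)}<\theta\}$. Put $K=\lceil\exp(n(1-\theta)\,\mathrm{kl}(q_0,p_0)+n\eta/4)\rceil$. For $1\le k\le K$ and $S\in\mathcal Z^n$, let the hypothesis $(k,S)$ have loss $\mathbf 1\{z\text{ is not an entry of }S\}$ on $E$, and loss $\mathbf 1\{z^{(k)}<p_0\}$ off $E$. Its population loss is $\theta+(1-\theta)p_0$.

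Let $n_E$ be the number of training points in $E$, so that $n_E/n\to\theta$ in probability. There are at most $K2^{n_E}$ error patterns on $\mathbf z$. With probability tending to one, this is at most $\exp(n\Delta_1(q,p)+3n\eta/4)$. Apply Cramér's theorem conditionally on which points lie in $E$. With probability tending to one, some $k$ errs on at most a fraction $q_0$ of the other points. Then $h=(k,\mathbf z)$ has training loss at most $q+\eta$ with probability tending to one. This proves the case $\beta_1=0$.

For $\beta_1>0$, add a hypothesis $h_0$ with loss zero. Replace the point mass at each $h$ by the prior with mass $e^{-n\beta_1}$ at $h$ and the rest at $h_0$. The point mass at $h$ has KL divergence $n\beta_1$ from this prior. The Shtarkov sum is at most $1+e^{-n\beta_1}K2^{n_E}$, which is at most $e^{n(\beta_2+\eta)}$ with probability tending to one. ∎

### B.4 Proofs for Section 4

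**Proof of Corollary 9.** Here $T(q,p)$ is the indicator of the event in (9). Put $H=\mathbb E\ln N(\mathbf z)$ and $L=\ln((n+1)/\delta)$. For $s\in(0,1]$, concentration of the VC entropy gives

$$\ln\mathbb EN^s\le\frac{2^s-1}{\ln2}H\le s\Big(1+\frac s2\Big)H.$$

Take $s=\min\{1,\sqrt{2L/H}\}$, with $s=1$ if $H=0$. Then $(1+s/2)H+L/s\le(\sqrt H+\sqrt L)^2$. By Lemma 15, $\mathbb P(T(q,p)=1)\le e^{-L}$ whenever $n\Delta_1(q,p)>(\sqrt H+\sqrt L)^2$. For fixed $q$, these events are nested in $p$, so their union also has probability at most $e^{-L}$.

The lower tail bound for the VC entropy gives $\sqrt H\le\sqrt{\ln N(\mathbf z)}+\sqrt{2L\ln2}$, except with probability $e^{-L}$. A union bound over this event and $q\in\{0,\frac1n,\dots,\frac{n-1}n\}$ proves (8), since $1+\sqrt{2\ln2}<2.2$.

For (9), apply Lemma 14 with $u=\ell$, $r=p$ and $\mathcal H'=\{h:R_D(h)\ge p\}$. This gives (9) with exponent

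$$\sup_{t\le0}\ \min_{0\le a\le p}\big\{tq-\ln(1-\tau(p-a))+\kappa\ln(1+a)\big\}.$$

The expression in braces is concave in $t$. It is quasiconvex in $a$, because $(1+a)^\kappa$ is convex and $1-\tau(p-a)$ is positive and affine. By the minimax theorem and (5), the exponent equals $F_\kappa(q,p)$.

Optimality of $\Delta_1$ is Theorem 8 with $\beta_1=0$. For $F_\kappa$, let $a$ attain (5). Use the hypotheses $(1,k,S)$ from the proof of Theorem 5, with $d=1$, $q_1=q$, $\nu_1=\mathrm{Bern}(p)$ and $\mu_1=\mathrm{Bern}(p-a)$. The event in (9) has probability tending to one, while the expected number of patterns is at most $K_1(1+a)^m\le e^{n(F_\kappa(q,p)+\eta)}$ for large $n$. ∎

**Proof of Corollary 10.** Let $\gamma\ge0$, let $\nu\in\mathcal C$ have mean $p$, and let $(X,Y)$ be a maximal coupling of $\nu$ and $\mu$. Put $a=\mathbb P(X\ne Y)$. For $x\ge0$, we have $1-x+x^2/2\ge\max\{e^{-x},1/2\}$. Hence

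$$e^{-\gamma Y}\le1-\gamma X+\gamma^2X^2/2+\tfrac12\mathbf 1\{X\ne Y\}.$$

Since $p^2\le v$, we also have $1-\gamma p+\gamma^2v/2\ge1/2$. Therefore

$$\mathbb Ee^{-\gamma Y}\le(1-\gamma p+\gamma^2v/2)(1+a)\le e^{-\gamma p+\gamma^2v/2}(1+a).$$

By (10), $\gamma(p-q)-\gamma^2v/2$ is a minorant of $F_1$. Optimizing $\gamma$ gives the lower bound, and Theorem 4 gives the generalization bound. For the upper bound, let $\mu=\nu$ have mass $p^2/v$ at $v/p$ and the rest at zero. ∎

**Proof of Corollary 11.** Put $e^t=q/p$ and $\lambda=1-q/p$, so that $e^{\lambda B}\le\kappa$. If $\nu\in\mathcal C$ has mean $r$ and $\mathrm{TV}(\mu,\nu)=a$, then

$$\mathbb E_\mu e^{tx}\le e^{-\lambda r}+a\le e^{-\lambda r}(1+\kappa a)\le e^{-\lambda r}(1+a)^\kappa.$$

By (10) with $c=0$, $\Delta_\kappa(q,p)\ge tq+\lambda p$, which is the stated value. Taking $\mu=\nu=\mathrm{Poisson}(p)$ in (3) gives the reverse inequality. ∎

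**Proof of Proposition 12.** Use the construction in the proof of Theorem 5 with $d=2$, equal weights and $q_1=q_2=1$. Let $\mu_i=\nu_i$ be gamma distributions with shape $k$ and means $4$ and $16$. We may take $X_i=Y_i$, so $S$ plays no role and can be dropped. The hypothesis $h_0$ receives no mass and can also be dropped. This leaves a single prior.

With probability tending to one, the resulting posterior has $R_{\mathbf z}(Q)\le1$, $R_D(Q)=10$, and

$$\frac{\mathrm{KL}(Q\|Q_0)}n\le\frac{G(1,4)+G(1,16)}2+\eta<1.236k+\eta.$$

On the other hand, $G(R_{\mathbf z}(Q),10)\ge G(1,10)>1.40k$. Take $\eta=0.004k$. ∎
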